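# Anchored TIC: A Provable Implicit Curriculum with Logarithmic Horizon Dependence for Weakly Dependent Reasoning Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The TIC-GRPO paper speculates that reinforcement learning on all problem lengths at once creates an implicit curriculum. We determine how many episodes such a curriculum needs. We consider any class of $e^k$ step rules that contains the true one. We assume that steps are weakly dependent and that their distribution drifts at most polynomially with depth. The verifier must tend to accept flawless chains and to reject chains with exactly one wrong step, and is otherwise arbitrary.

For every length distribution we identify a number $\Lambda_T$ such that $O(k/\Lambda_T)$ episodes suffice to solve problems of length $T$, when the accuracy, the vocabulary size and the constants in the assumptions are fixed. The dependence on $\Lambda_T$ is optimal up to a factor $O(\log(e/\Lambda_T))$. Log-uniform lengths give $O(k\log T)$ episodes, with no schedule and no coverage of long problems by a base model.

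For noiseless verifiers and unique correct steps, exactly maximizing a variant of the TIC-GRPO objective doubles the solved length every $|\mathcal V|-1$ policy refreshes, where $\mathcal V$ is the vocabulary. TIC-GRPO itself needs $\Omega(T)$ episodes on a two-parameter task. Our bounds count episodes, not running time.

## 1 Introduction

Group Relative Policy Optimization (GRPO) (Shao et al., 2024) and its trajectory-level variant TIC-GRPO (Anonymous, 2025) train language models from one terminal reward per response. The convergence theorems of the latter paper bound the norm of the policy gradient. They do not show that long problems get solved, because a policy that almost always fails also has a small gradient.

Section 2.1.1 of that paper raises the question that such theorems leave open. It speculates that a model trained on all lengths will first learn from short problems and then progress to longer ones, and it proposes the state-tracking task LEGO as a test case. Huang et al. (2026) have since proved such an effect, with polynomial guarantees, for a one-layer transformer that already knows the individual operations.

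We show that the effect is not tied to an architecture, and that its cost in episodes can be logarithmic in the length. The obstacle is rare situations. One that occurs once in $T$ steps spoils a constant fraction of length-$T$ problems, yet short problems almost never contain it. Long problems contain it, but their reward does not say which step failed. Our analysis treats a long problem as a pooled test of its steps, in which the failing step never has to be located.

**Contributions.** The upper bounds assume a finite vocabulary, weakly dependent steps, polynomial drift and a verifier that detects a single error (Assumptions 5.1–5.3).

- We prove that $O(k/\Lambda_T)$ episodes suffice for any class that contains the true rule and any length distribution. The result allows noisy verifiers and several valid steps per context, and it degrades gradually under misspecification (Theorem 5.3).
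- We prove that the dependence on the length distribution is optimal among all algorithms, up to a logarithmic factor. The factor $k$ is also necessary under mild size conditions, and weak dependence cannot be dropped (Theorem 5.4).
- For noiseless verifiers and unique correct steps, we prove that exact maximization of an anchored TIC-GRPO objective doubles the solved length at a steady rate. For i.i.d. steps and a verifier that rejects every flawed chain, one cost-sensitive classification call per refresh suffices (Theorem 5.2).
- We prove that group-relative methods without a KL or entropy term, including TIC-GRPO, can need $\Omega(T)$ episodes where $O(\log T)$ suffice (Theorem 5.1).

**Related Work.** The closest work is Huang et al. (2026), who find steady progress when consecutive training lengths have a bounded ratio, and plateaus when the ratio is large. Motwani et al. (2025) show that a staged curriculum reduces an exponential sample cost to a polynomial one. Barzilai et al. (2026) obtain a quadratic iteration bound under a task-advantage condition. These papers study gradient training of specific models, which our upper bounds do not. Rajaraman et al. (2026) use a curriculum built by the learner to replace coverage at full length by coverage of short blocks. To our knowledge, no earlier bound for general classes and a fixed mixture is logarithmic in $T$. Jia et al. (2025) compare outcome and process supervision under coverage, and Mousavi-Hosseini & Erdogdu (2026) prove a base-model barrier for outcome rewards.

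Several of our tools are classical.

- Pooled testing goes back to Dorfman (1943).
- Learning from pooled labels is multiple-instance learning (Blum & Kalai, 1998; Sabato & Tishby, 2012). Jia et al. (2026) apply it to process reward models.
- Geometric error reduction from counterexamples appears in Gluch & Urbanke (2021).
- Our voting algorithm combines weighted majority (Littlestone & Warmuth, 1994) with specialists (Freund et al., 1997).
- Our classification variant follows positive-unlabeled learning (Liu et al., 2002).

Zhu et al. (2025) and He et al. (2026) have noted the practical value of learning from failed responses.

## 2 Preliminaries: Reasoning Chains and TIC-GRPO

### 2.1 Setup

Let $\mathcal X$ be a countable set of *contexts* and $\mathcal V$ a vocabulary of size $V\ge2$. A context is the part of the prompt and chain that the model reads at one step. Logarithms are natural unless a base is shown.

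In a problem of length $\ell$, for $t=1,\dots,\ell$, a context is drawn as
$$x_t\sim P_t(\cdot\mid x_1,a_1,\dots,x_{t-1},a_{t-1}),$$
and the model emits a token $a_t$. The kernels $P_t$ are unknown and do not depend on $\ell$. The response is $y=(x_t,a_t)_{t\le\ell}$.

A *rule* $h$ assigns to each context a nonempty set $h(x)\subseteq\mathcal V$ of tokens that it considers valid. Let
$$d_h(y)=\#\{t:a_t\notin h(x_t)\}.$$
The unknown true rule is $h^*$, and we write $d_*=d_{h^*}$.

A *policy* is a map $\pi:\mathcal X\to\mathcal V$, or equivalently a single-valued rule. Theorems 5.1 and 5.4 also allow randomized policies. A policy is *flawless* if $\pi(x)\in h^*(x)$ for all $x$. We measure performance by
$$\mathrm{Fail}_T(\pi)=\mathbb P\big(d_*(y)\ge1\big),$$
where $y$ is the response of $\pi$ to a problem of length $T$.

In an *episode*, a length is drawn from a fixed distribution $\lambda$ on the positive integers. The model answers a fresh problem of that length and receives a reward $r\in\{0,1\}$. The verifier is *sound* if $r=\mathbf 1[d_*(y)=0]$.

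### 2.2 Review of TIC-GRPO

TIC-GRPO samples a group of responses $y_1,\dots,y_G$ to one prompt and ascends
$$\frac1G\sum_{i=1}^G\min\{\rho_\theta(y_i),1+\epsilon_{\rm high}\}\,A_i,\qquad \rho_\theta(y)=\frac{\mathbb P_\theta(y)}{\mathbb P_{\theta_{\rm old}}(y)}.\tag{1}$$
The advantage $A_i$ is $r_i/|y_i|$, centered and standardized within the group. If the whole group is rejected, every advantage is zero.

## 3 A Decomposition of the Outcome Signal

Fix a policy $\pi$ and a candidate rule $h$. Define the contexts where $\pi$ errs and those where $h$ objects to it:
$$E=\{x:\pi(x)\notin h^*(x)\},\qquad F_h=\{x:\pi(x)\notin h(x)\}.$$
The rule misjudges the policy on the set
$$\Delta_h=\underbrace{(E\setminus F_h)}_{\text{unnoticed errors}}\ \cup\ \underbrace{(F_h\setminus E)}_{\text{false alarms}}.\tag{2}$$

We say that a response *exposes* $h$ if $\{d_h(y),d_*(y)\}=\{0,1\}$. This happens, for example, when the response visits $E\cup F_h$ exactly once and that visit lies in $\Delta_h$. Accepted responses reveal false alarms, and rejected responses reveal unnoticed errors. A group-relative advantage discards the second signal whenever the policy is confidently wrong, since the whole group then fails.

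Informally, if errors occur about once in $s$ steps, a problem of length $\ell\le s$ contains exactly one with probability of order $\ell/s$. This motivates the definition
$$\Lambda(s)=\sum_{\ell\le s}\lambda(\ell)\Big(\frac\ell s\Big)^{\gamma},\qquad \Lambda_T=\min_{1\le s\le T}\Lambda(s).\tag{3}$$
Here $s$ is an integer and $\gamma\ge1$ is the drift exponent of Assumption 5.3, equal to $1$ for stationary tasks.

## 4 Anchored TIC (A-TIC)

Let $\mathcal H$ be a finite class of rules, for example all quantized networks of a given architecture.

### 4.1 Major Modification

**Anchored Advantage.** We replace the group-relative advantage by $A=2r-1$. Every rejected response then carries a signal.

### 4.2 Minor Modifications

**Greedy Rollouts.** Responses come from a deterministic policy. For a single-valued rule, the trajectory-level ratio in Eq. 1 becomes
$$\rho_h(y)=\mathbf 1[d_h(y)=0],$$
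and the cap is inactive. We use the same formula for set-valued rules.

**Masking.** Two errors may cancel in the final answer. An accepted response is therefore not held against a rule that objects to two or more of its steps:
$$\tilde\rho_h(y,r)=\rho_h(y)+r\,\mathbf 1[d_h(y)\ge2].$$

### 4.3 Rules for A-TIC

**A-TIC** applies to single-valued classes and runs in stages. A stage starts with the current policy $\pi_0$ and an empty buffer. For $j=1,\dots,V-1$, it adds a batch of $m$ episodes of $\pi_{j-1}$ to the buffer and refreshes the policy:
$$\pi_j\in\arg\max_{h\in\mathcal H}\sum_{(y,r)\in\text{buffer}}\tilde\rho_h(y,r)\,(2r-1).\tag{4}$$
The stage outputs $\pi_{V-1}$. The initial policy and all tie-breaking are arbitrary.

**Classification variant.** Let $\hat\mu_i$ be the empirical distribution of all contexts in the batch of $\pi_i$. In place of Eq. 4, choose $\pi_j$ to maximize
$$\sum_{i<j}\hat\mu_i\big(\{x:h(x)\ne\pi_i(x)\}\big)\tag{5}$$
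among the $h\in\mathcal H$ that reproduce every accepted response in the buffer. This is one cost-sensitive classification problem on single steps, with a prohibitive cost for changing an accepted token.

**Voting A-TIC** applies to any class and keeps a distribution $p_n$ on $\mathcal H$, starting from a positive prior $p_1$. In episode $n$ it plays
$$\pi_n(x)\in\arg\max_{a\in\mathcal V}\ p_n(\{h:a\in h(x)\}).$$
Let $\bar\rho$ be the $p_n$-average of $\rho_h(y)$ over the rules with $d_h(y)\le1$. These rules are updated by
$$p_{n+1}(h)=p_n(h)\big[1+\eta\,(2r-1)(\rho_h(y)-\bar\rho)\big].\tag{6}$$
All other weights are unchanged, so the total mass is preserved. This algorithm uses neither $T$ nor $\lambda$.

## 5 Convergence Results

For a flawless policy $\pi$, let $\mu_t^\pi$ be the law of $x_t$, and let $\nu_\ell^\pi=\sum_{t\le\ell}\mu_t^\pi$.

**Assumption 5.1 (Single-Error Detection).** *There is $\beta\in(0,1]$ such that the mean of $2r-1$, given the response and all earlier episodes, is at least $\beta$ when $d_*(y)=0$ and at most $-\beta$ when $d_*(y)=1$.*

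The reward of a response with two or more errors may be adversarial.

**Assumption 5.2 (Weak Dependence).** *There is $C\ge1$ such that, for every flawless $\pi$ and every feasible history in which at most one token differs from the choice of $\pi$,*
$$P_t(B\mid\text{history})\le C\mu_t^\pi(B)\qquad\text{for all }B\subseteq\mathcal X.$$

**Assumption 5.3 (Polynomial Drift).** *There is $\gamma\ge1$ such that $\nu_\ell^\pi(B)/\ell^\gamma$ is nonincreasing in $\ell$ for every flawless $\pi$ and every $B\subseteq\mathcal X$.*

Assumption 5.2 prevents rare contexts from arriving in bursts. Assumption 5.3 lets a context become polynomially more common with depth. I.i.d. contexts satisfy both with $C=\gamma=1$. Section 6 verifies all three assumptions for LEGO.

### 5.1 Results of TIC-GRPO

We call a method *group-relative* if it has the following two properties.

1. It samples groups from its current or earlier policies on fresh problems. The length and group size may be chosen adaptively, but before the problem is drawn.
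2. It leaves a coordinate of $\theta$ unchanged until that coordinate has had a nonzero token score in a group containing an accepted response.

GRPO and TIC-GRPO without a KL or entropy term are group-relative. This holds under SGD or Adam, for any step sizes, clipping thresholds and number of inner steps.

**Theorem 5.1 (Barrier for group-relative methods).** *For every $T\ge2$ there is a task with $V=2$, i.i.d. contexts and a sound verifier, and a two-parameter logistic policy class with $\inf_\theta\mathrm{Fail}_T=0$, such that the following holds. After at most $N$ responses, every group-relative method started at $\theta=0$ has $\mathrm{Fail}_T\ge1-1/e$ with probability at least $1-N/(T-1)$.*

This class has four greedy policies. Theorem 5.3 therefore learns the same task to any fixed accuracy in $O(\log T)$ episodes with log-uniform lengths.

### 5.2 Results of A-TIC

**Theorem 5.2 (The solved length doubles).** *Suppose Assumptions 5.1–5.3 hold with $\beta=1$, the rules in $\mathcal H$ are single-valued, and $h^*\in\mathcal H$. Let $T\ge2$, $\Lambda_T>0$ and $\varepsilon,\zeta\in(0,1)$. Put*
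$$L=\log\frac{4V|\mathcal H|\lceil\log_2T\rceil}{\zeta},\qquad m_0=\frac{2^{\gamma+3}CV^2L}{\varepsilon\Lambda_T}.$$

*(a) If $m\ge m_0$, then with probability at least $1-\zeta$, for every $1\le q\le\lceil\log_2T\rceil$, the output $\pi$ of stage $q$ of A-TIC satisfies*
$$\mathrm{Fail}_{\min\{2^q,T\}}(\pi)\le\varepsilon.$$
*If the verifier is sound, the mask may be omitted.*

*(b) Suppose the contexts are i.i.d., $C=\gamma=1$, and the verifier is sound. Then the same conclusion holds for the classification variant with $m\ge6Vm_0$.*

Voting removes a factor $\log T$ and most of these restrictions. For $h\in\mathcal H$, let $\mathrm{mis}(h)$ be the supremum, over policies, of the probability that an episode has $d_h(y)\ne d_*(y)$.

**Theorem 5.3 (Episode complexity of the implicit curriculum).** *Suppose Assumptions 5.1–5.3 hold, and run Voting A-TIC with $\eta=\beta/2$. For every $T$ with $\Lambda_T>0$, every $N$ and every $h\in\mathcal H$,*
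$$\frac1N\sum_{n=1}^N\mathbb E\,\mathrm{Fail}_T(\pi_n)\le\frac{2^{\gamma+5}CV}{\beta^2\Lambda_T}\left(\frac{\log(1/p_1(h))}{N}+2\beta\,\mathrm{mis}(h)\right).$$

In particular, suppose $h^*\in\mathcal H$, the prior is uniform and $k=\log|\mathcal H|$. A uniformly chosen iterate then has expected failure at most $\varepsilon$ once
$$N\ge \frac{2^{\gamma+5}CVk}{\beta^2\varepsilon\Lambda_T}.\tag{7}$$
The horizon enters only through $\Lambda_T$. The bound does not depend on how rare the rarest context is.

### 5.3 Lower Bounds for All Algorithms

Here the learner receives $N$ independent problems with lengths drawn from $\lambda$. It may submit several responses to each, adaptively, and then outputs a policy $\hat\pi$. In all the tasks below, $V=2$, $\beta=1$, rules are single-valued, and contexts do not depend on the tokens. Expectations include a uniform choice of $h^*\in\mathcal H$.

**Theorem 5.4 (Optimality).** *Fix any $\lambda$, $\gamma\ge1$ and $T\ge2$.*

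*(a) There is a task satisfying Assumptions 5.1–5.3 with $C=1$ and $|\mathcal H|=2$ on which every learner has $\mathbb E\,\mathrm{Fail}_T(\hat\pi)\ge1/5$ whenever*
$$N\le\frac1{6\Lambda_T\log(e/\Lambda_T)}.$$
*The number of verifier calls is unlimited. If $\Lambda_T=0$, this holds for every $N$.*

*(b) Suppose the learner makes at most $Q\ge1$ verifier calls, and put $K=\lceil8\log(40NQ)\rceil$. Let $k\ge K$ and $\gamma K\le s\le T$ be integers with*
$$20KN\Lambda(s)\le k.$$
*There is a task satisfying Assumptions 5.1–5.3 with $C=1$, a sound verifier and $|\mathcal H|=2^k$ on which every such learner has $\mathbb E\,\mathrm{Fail}_T(\hat\pi)\ge4/5$.*

*(c) If Assumption 5.2 is dropped, there is a stationary task with $|\mathcal H|=2$ on which every learner has $\mathbb E\,\mathrm{Fail}_T(\hat\pi)\ge1/5$ whenever $N\le T/8$.*

All proofs are in Appendix A.

## 6 Scaling Laws and Examples

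**The best mixture.** Let $Z_T=\sum_{\ell\le T}1/\ell\le1+\log T$. The log-uniform mixture $\lambda(\ell)=1/(\ell Z_T)$ on $\{1,\dots,T\}$ has $\Lambda_T\ge1/(\gamma Z_T)$, because $\sum_{\ell\le s}\ell^{\gamma-1}\ge s^\gamma/\gamma$. No mixture improves on this by more than a factor $2\gamma$, since
$$Z_T\Lambda_T\le\sum_{s\ge1}\frac{\Lambda(s)}s=\sum_\ell\lambda(\ell)\,\ell^\gamma\sum_{s\ge\ell}s^{-\gamma-1}\le2.$$

Table 1 follows by evaluating Eq. 3.

*Table 1: The factor $1/\Lambda_T$ for stationary tasks ($\gamma=1$).*

| Training lengths | $1/\Lambda_T$ |
|---|---|
| Length one only | $T$ |
| Uniform on $\{1,\dots,T\}$ | $T$ |
| $\lambda(\ell)\propto\ell^{-1-a}$ on all lengths, fixed $0<a<1$ | $\Theta(T^a)$ |
| $\lambda(\ell)\propto1/(\ell\log^2(\ell+1))$ on all lengths | $\Theta(\log^2T)$ |
| Uniform on $\{1,R,R^2,\dots,T\}$, with $T$ a power of an integer $R\ge2$ | $(R-1)(1+\log_RT)$ |
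| Log-uniform on $\{1,\dots,T\}$ | $Z_T$ |

The fifth row gives a statistical counterpart of the plateaus of Huang et al. (2026). For mixtures that do not depend on $T$, Theorem 5.3 also gives a growth law. With the other parameters fixed, the length solved after $N$ episodes is at least of order $N/k$ in the first row, $(N/k)^{1/a}$ in the third, and $\exp(c\sqrt{N/k})$ in the fourth, for some $c>0$.

**LEGO with final-answer rewards.** Let $\mathcal V$ be a set of states, and let each instruction $\sigma$ denote an unknown permutation $g_\sigma$ of $\mathcal V$. A problem has a uniform initial state $a_0$ and i.i.d. instructions from an arbitrary distribution $D$. The context is $x_t=(a_{t-1},\sigma_t)$, and the valid token is $g_{\sigma_t}(a_{t-1})$. Only the final state is checked.

After a single error the remaining steps are bijections, so the final state is wrong and $\beta=1$. Every $\mu_t$ equals $\mathrm{Unif}(\mathcal V)\times D$, so $\gamma=1$ and $C=V$. With log-uniform lengths, $O(V^2k\log T/\varepsilon)$ episodes therefore learn the operations from scratch, for any class of size $e^k$ that contains them.

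**The value of one reward bit.** For i.i.d. contexts, a fixed mixture is almost as informative as arbitrary yes/no questions, class by class. Suppose the context law $\mu$ is known and the verifier is sound. For any class of single-valued rules, let $M(u)$ be the largest size, assumed finite, of a subset with pairwise distances $\mu(h\ne h')>u$.

**Corollary 6.1.** *In this setting, consider outputting a deterministic policy with $\mathbb E\,\mathrm{Fail}_T\le1/4$ for every true rule in the class. With log-uniform lengths, any positive number*
$$N\ge512\,VZ_T\log M\big(1/(1024VT)\big)$$
*of episodes suffices. Every learner needs at least $\log_2M(2/T)-1$ bits of feedback, whatever yes/no questions it asks.*

The second statement is the counting bound of Kulkarni et al. (1993).

**Limitations.** We do not prove that gradient ascent solves Eq. 4 or Eq. 5, and a direct implementation of voting takes time linear in $|\mathcal H|$. The chain length is set by the problem, so we do not model the decision to stop reasoning.

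## A Theoretical Analysis and Proofs

### A.1 Proof Sketch

Both upper bounds rest on Lemma A.1. It shows that a rule which misjudges the current policy, at a length the policy can handle, is exposed at a rate proportional to $\Lambda_T$.

For A-TIC, an unexposed policy can neither repeat many old errors nor introduce many new ones. A context has only $V-1$ wrong tokens, so $V-1$ refreshes remove most errors.

For voting, every error of the played policy is endorsed by at least a $1/V$ share of the weight. Exposing that share increases the log-weight of the true rule, which cannot exceed zero.

### A.2 Auxiliary Lemmas

Throughout, put
$$\delta=\frac1{4C},\qquad\kappa=2^{-\gamma}\delta.$$
Given a policy $\pi$ with error set $E$, fix a flawless policy $\tilde\pi$ that agrees with $\pi$ outside $E$. Write $\mu_t=\mu_t^{\tilde\pi}$ and $\nu_\ell=\nu_\ell^{\tilde\pi}$. The two policies act identically before the first visit to $E$, so a union bound gives
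$$\mathrm{Fail}_s(\pi)\le\nu_s(E).\tag{8}$$
We say that $s$ is *within reach* of $\pi$ if $s=1$ or $\nu_s(E)\le\delta$.

**Lemma A.1 (Exposure).** *Suppose Assumptions 5.2 and 5.3 hold, and let $s\le T$ be within reach of $\pi$. For every rule $h$, an episode of $\pi$ exposes $h$ with probability at least*
$$\tfrac12\Lambda_T\min\{\nu_s(\Delta_h),\kappa\}.$$

The lower bounds use the following context process, with parameters $s$, $K$ and $k$. Put
$$w_t=t^\gamma-(t-1)^\gamma,\qquad q_t=\min\{1,Kw_t/s^\gamma\}.\tag{9}$$
Independently at each step $t$, with probability $q_t$ the context is uniform among $k$ *exceptional* contexts. Otherwise it is a single *ordinary* context whose valid token is known.

**Lemma A.2.** *This process satisfies Assumptions 5.2 and 5.3 with $C=1$. The sequence $q_t$ is nondecreasing, and $\sum_{t\le\ell}q_t\le K(\ell/s)^\gamma$. If $q_s<1$ or $s\ge\gamma K$, then $\sum_{t\le s}q_t=K$.*

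### A.3 Complete Proofs

#### A.3.1 The Proof of Lemma A.1

*Proof.* Write $\Delta=\Delta_h$ and $U=E\cup F_h=E\cup\Delta$. We first show that
$$\mathbb P(h\text{ is exposed}\mid\text{length }\ell)\ge\tfrac12\nu_\ell(\Delta)\qquad\text{if }\ell=1\text{ or }\nu_\ell(U)\le2\delta.\tag{10}$$
For $\ell=1$ the probability equals $\nu_1(\Delta)$.

In the other case, for $t\le\ell$ let $B_t$ be the event that the first visit to $U$ occurs at step $t$ and lies in $\Delta$. This event has the same probability under $\pi$ and $\tilde\pi$. By Assumption 5.2,
$$\mathbb P(B_t)\ge\mu_t(\Delta)-\sum_{j<t}\mathbb P^{\tilde\pi}(x_j\in U,\ x_t\in\Delta)\ge\mu_t(\Delta)\Big(1-C\sum_{j<t}\mu_j(U)\Big).$$
On $B_t$, until a second visit to $U$, the history differs from the choices of $\tilde\pi$ at most at step $t$. A second visit therefore has conditional probability at most $C\sum_{t<j\le\ell}\mu_j(U)$.

Hence, with probability at least
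$$\mu_t(\Delta)\big(1-C\nu_\ell(U)\big)\ge\tfrac12\mu_t(\Delta),$$
the only visit to $U$ is at step $t$ and lies in $\Delta$. These events are disjoint for different $t$, and each exposes $h$. Summing over $t$ proves Eq. 10.

Now let $s'$ be the largest $\ell\le s$ such that $\ell=1$ or $\nu_\ell(\Delta)\le\delta$. Since $s$ is within reach, Eq. 10 applies to every $\ell\le s'$. By Assumption 5.3, the exposure probability is at least
$$\tfrac12\sum_{\ell\le s'}\lambda(\ell)\nu_\ell(\Delta)\ge\tfrac12\Lambda(s')\nu_{s'}(\Delta)\ge\tfrac12\Lambda_T\nu_{s'}(\Delta).$$
If $s'=s$, we are done. Otherwise $\nu_{s'+1}(\Delta)>\delta$, and Assumption 5.3 gives $\nu_{s'}(\Delta)\ge2^{-\gamma}\delta=\kappa$. □

#### A.3.2 The Proof of Lemma A.2

*Proof.* Independence gives $C=1$. Since $\gamma\ge1$, both $w_t$ and $q_t$ are nondecreasing, while $q_t/w_t$ and $(1-q_t)/w_t$ are nonincreasing. Thus $\mu_t(B)/w_t$ is nonincreasing for every $B$. Its running average with weights $w_t$ is $\nu_\ell(B)/\ell^\gamma$, which is therefore nonincreasing too.

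The claims about sums follow from $\sum_{t\le\ell}w_t=\ell^\gamma$ and $w_s\le\gamma s^{\gamma-1}$. □

#### A.3.3 The Proof of Theorem 5.1

*Proof.* Let $u=1/T$. With probability $1-u$ the context is $(1,0)$ and the valid token is $+$. With probability $u$ it is the rare context $(1,1)$ and the valid token is $-$. The policy emits $+$ with probability $1/(1+e^{-\langle\theta,x\rangle})$. Along $\theta=c(1,-2)$ with $c\to\infty$, the failure probability tends to zero.

While $\theta_2=0$, the tokens are i.i.d. and independent of the contexts. Let $b$ be the probability of $+$. Each step is correct with probability $(1-u)b+u(1-b)\le1-u$, so $\mathrm{Fail}_T\ge1-1/e$.

The second coordinate of a token score vanishes at the common context. Hence $\theta_2$ stays zero until some accepted response contains the rare context.

On a problem of length $\ell$ with $j$ rare steps, a response is accepted with probability $b^{\ell-j}(1-b)^j\le\binom\ell j^{-1}$. So while $\theta_2$ has always been zero, a response is accepted and contains the rare context with probability at most
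$$\sum_{j=1}^{\ell}u^j(1-u)^{\ell-j}\le\frac u{1-u}=\frac1{T-1}.$$
This holds conditionally on the past, for every length. Group sizes are chosen before their problems are drawn and sum to at most $N$. A union bound completes the proof. □

#### A.3.4 The Proof of Theorem 5.2

*Proof.* The only flawless policy is $h^*$, so the measures $\nu_\ell$ are the same throughout. Put $\xi=\varepsilon\kappa/V^2$, so that $m_0=2L/(\xi\Lambda_T)$.

Consider stage $q$, and let $s=2^{q-1}\le T$. Let $E_i$ be the error set of $\pi_i$. For $i<j$, let $\Delta_{ij}$ be the set in Eq. 2 for the policy $\pi_i$ and the rule $\pi_j$. It consists of the contexts where $\pi_i$ is right and $\pi_j$ is wrong, and those where both emit the same wrong token.

We show below that, with probability at least $1-\zeta$, the following holds in every stage and for every $j$:

$(\star)$ If $s$ is within reach of $\pi_0,\dots,\pi_{j-1}$, then $\nu_s(\Delta_{ij})\le\xi$ for all $i<j$.

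**Step 1: $(\star)$ implies the theorem.** Suppose that $s=1$ or $\nu_s(E_0)\le\delta/2$, as is true in the first stage. We have $E_j\subseteq E_0\cup\Delta_{0j}$ and $\xi\le\delta/2$. Induction on $j$ shows that $s$ is within reach of every policy of the stage.

Let $x\in E_{V-1}$. If some earlier $\pi_i$ is right at $x$, then $x\in\Delta_{i,V-1}$. Otherwise all $V$ policies are wrong at $x$, so two of them emit the same token. In both cases $x$ lies in some $\Delta_{ij}$. Therefore
$$\nu_s(E_{V-1})\le\binom V2\xi\le\frac{\varepsilon\kappa}2.$$
Assumption 5.3 now gives $\nu_{\min\{2s,T\}}(E_{V-1})\le\varepsilon\delta/2$. This supplies the hypothesis for the next stage, and Eq. 8 gives the claimed failure bound.

**Step 2: proof of $(\star)$ in part (a).** Condition on the past before a batch. A rule whose exposure probability exceeds $L/m$ escapes exposure with probability at most $e^{-L}$. By a union bound, with probability at least $1-\zeta$ this never happens for any rule in $\mathcal H$ in any batch.

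Since $\beta=1$, accepted responses have $d_*\ne1$ and rejected responses have $d_*\ne0$. Thus $h^*$ attains the largest possible value of every term in Eq. 4, namely $1$ for accepted responses and $0$ for rejected ones. Every maximizer must do the same.

An exposed rule has either $d_h=1$ on an accepted response or $d_h=0$ on a rejected one, so it is not a maximizer. For a sound verifier this argument also works without the mask.

Hence $\pi_j$ is not exposed in the batch of $\pi_i$ for any $i<j$. Lemma A.1 gives
$$\min\{\nu_s(\Delta_{ij}),\kappa\}\le\frac{2L}{m\Lambda_T}\le\xi<\kappa,$$
which proves $(\star)$.

**Step 3: proof of $(\star)$ in part (b).** Now $\nu_s=s\mu$, where $\mu$ is the context law. Put $\xi'=2L/(m\Lambda_T)\le\xi/(6V)$.

Consider the batch of $\pi_i$, and let $n_i$ be its number of steps. For $h\in\mathcal H$, write $F_i=\{x:h(x)\ne\pi_i(x)\}$. Let $h^{(i)}$ be the rule that equals $h^*$ on $E_i$ and $h$ elsewhere. Its set in Eq. 2 is $F_i\setminus E_i$.

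Each of the following statements fails with conditional probability at most $e^{-L}$:

1. $n_i\ge ms\Lambda_T/2$.
2. The batch exposes $h^{(i)}$ if its exposure probability exceeds $L/m$.
3. $\hat\mu_i(F_i\setminus E_i)\le2\mu(F_i\setminus E_i)+L/n_i$.
4. $\hat\mu_i(E_i\setminus F_i)\ge\frac12\mu(E_i\setminus F_i)-L/n_i$.

For statement 1, the variables $\min\{\ell,s\}/s\in[0,1]$ have mean at least $\Lambda_T$. The Chernoff bound gives failure probability at most $e^{-m\Lambda_T/8}\le e^{-L}$. Statement 2 is as in Step 2. For statements 3 and 4, condition on the lengths and apply Markov's inequality, using $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for binomial $X$.

There are at most $4|\mathcal H|$ statements per batch, so all hold with probability at least $1-\zeta$. Statement 1 gives $sL/n_i\le\xi'$.

Take $h=\pi_j$ and assume the hypothesis of $(\star)$. A response exposing $h^{(i)}$ would be accepted and would visit $F_i\setminus E_i$. This is impossible, because $h$ reproduces all accepted responses. Statement 2 and Lemma A.1 give $s\mu(F_i\setminus E_i)\le\xi'$. Statement 3 then gives $s\hat\mu_i(F_i\setminus E_i)\le3\xi'$.

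The rule $h^*$ is feasible in Eq. 5, so the optimality of $h$ implies
$$\sum_{i<j}\hat\mu_i(E_i\setminus F_i)\le\sum_{i<j}\hat\mu_i(F_i\setminus E_i)\le\frac{3(V-1)\xi'}s.$$
Statement 4 yields $s\mu(E_i\setminus F_i)\le(6V-4)\xi'$. Adding the two parts gives $\nu_s(\Delta_{ij})\le6V\xi'\le\xi$. □

#### A.3.5 The Proof of Theorem 5.3

*Proof.* Let $X_n$ be the $p_n$-mass of the rules exposed in episode $n$.

**Step 1: failure forces exposure.** Condition on the past. Let $E$ be the error set of $\pi_n$, and let $s$ be the largest length at most $T$ within its reach. Put $v=\nu_s(E)$.

If $s=T$, then $v\ge\mathrm{Fail}_T(\pi_n)$ by Eq. 8. If $s<T$, then $\nu_{s+1}(E)>\delta$, so $v\ge\kappa$ by Assumption 5.3. In both cases
$$\min\{v,\kappa\}\ge\kappa\,\mathrm{Fail}_T(\pi_n).\tag{11}$$

Every rule allows at least one token. Hence at each context the played token is allowed by rules of total weight at least $1/V$. For $g\sim p_n$, the variable $v_g=\nu_s(E\setminus F_g)\in[0,v]$ therefore has mean at least $v/V$.

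If $v>0$, then
$$\min\{\nu_s(\Delta_g),\kappa\}\ge\min\{v_g,\kappa\}\ge\frac{v_g}v\min\{v,\kappa\}.$$
Averaging Lemma A.1 over $g$ and using Eq. 11 gives
$$\mathbb E[X_n\mid\text{past}]\ge\frac{\kappa\Lambda_T}{2V}\,\mathrm{Fail}_T(\pi_n).\tag{12}$$
If $v=0$, the right side vanishes by Eq. 11, so Eq. 12 still holds.

**Step 2: exposure increases the weight of $h$.** Condition also on the response $y$. Let $Y_n=\log(p_{n+1}(h)/p_n(h))$, and let $m_j$ be the weight of the rules $g$ with $d_g(y)=j$.

Suppose first that $d_h(y)=d_*(y)\le1$, and put $z=|\rho_h(y)-\bar\rho|\le1$.

- If $d_*=0$, then $\rho_h-\bar\rho=z=m_1/(m_0+m_1)\ge m_1=X_n$.
- If $d_*=1$, then $\bar\rho-\rho_h=z=m_0/(m_0+m_1)\ge m_0=X_n$.

In both cases, Assumption 5.1 shows that $(2r-1)(\rho_h-\bar\rho)$ has conditional mean at least $\beta z$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $\eta=\beta/2$,
$$\mathbb E[Y_n\mid\text{past},y]\ge\eta\beta z-\eta^2z^2\ge\frac{\beta^2}4X_n.$$

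If $d_h(y)=d_*(y)\ge2$, then $Y_n=X_n=0$. If $d_h(y)\ne d_*(y)$, then
$$Y_n\ge\log(1-\beta/2)\ge-\beta\ge\frac{\beta^2}4X_n-2\beta.$$
This last case has conditional probability at most $\mathrm{mis}(h)$ given the past. Hence
$$\mathbb EY_n\ge\frac{\beta^2}4\mathbb EX_n-2\beta\,\mathrm{mis}(h).$$

**Step 3: summation.** Since $p_{N+1}(h)\le1$, we have $\sum_{n\le N}Y_n\le\log(1/p_1(h))$. Together with Eq. 12, this gives
$$\frac{\beta^2\kappa\Lambda_T}{8V}\sum_{n=1}^N\mathbb E\,\mathrm{Fail}_T(\pi_n)\le\log\frac1{p_1(h)}+2\beta N\,\mathrm{mis}(h).$$
Substituting $\kappa=1/(2^{\gamma+2}C)$ proves the theorem. □

#### A.3.6 The Proof of Theorem 5.4

*Proof of (a).* Write $\Lambda=\Lambda_T$, and suppose first that $\Lambda>0$. Let $s$ attain the minimum in Eq. 3. Use the process of Eq. 9 with one exceptional context and $K=2\log(e/\Lambda)\ge2$. The two rules differ only at that context.

Let $j$ be the number of exceptional steps in a problem. The verifier requires every ordinary step to be correct. If $j=1$, it also requires the exceptional step to be correct. If $j\ge2$, it requires only that all exceptional steps receive the same token. It accepts every flawless response and rejects every response with exactly one error. When $j\ne1$, its answers do not depend on $h^*$.

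For $\ell\le s$, Lemma A.2 gives $\mathbb P(j=1)\le K(\ell/s)^\gamma$. Now let $\ell>s$. If $q_s=1$, then $q_{s+1}=1$ and $j\ge2$. Otherwise $\sum_{t\le s}q_t=K$, so
$$\mathbb P(j\le1)\le2\,\mathbb E2^{-j}\le2e^{-K/2}\le\Lambda.$$
A training problem therefore has $j=1$ with probability at most $(K+1)\Lambda\le3\Lambda\log(e/\Lambda)$.

With probability at least $1/2$, none of the $N$ problems has $j=1$. On this event $\hat\pi$ is independent of $h^*$. A test problem of length $T\ge s$ has an exceptional step with probability at least $1-e^{-2}$, and its first such step is then answered wrongly with probability $1/2$. Thus
$$\mathbb E\,\mathrm{Fail}_T(\hat\pi)\ge\frac{1-e^{-2}}4>\frac15.$$

If $\Lambda=0$, then $\lambda(1)=0$. Take $s=1$ and $K=2$. Every step is exceptional, no training problem has $j=1$, and the same conclusion holds for every $N$.

*Proof of (b).* Use Eq. 9 with $k$ exceptional contexts, and let $\mathcal H$ contain all $2^k$ ways to label them. Call a problem *short* if its length is at most $s$. Reveal to the learner the labels of the set $S$ of exceptional contexts that occur in short training problems. By Lemma A.2,
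$$\mathbb E|S|\le NK\Lambda(s)\le k/20.$$
Hence $|S|\le k/2$ with probability at least $9/10$. Condition on all the lengths and on the short problems, and suppose that $|S|\le k/2$.

For a long training problem, or for a test problem, let $W$ be the number of distinct unrevealed exceptional contexts in its first $s$ steps. While fewer than $k/4$ have appeared, step $t$ produces a new one with probability at least $q_t/4$. So $W$ stochastically dominates $\min\{k/4,B\}$, where $B$ is a sum of independent Bernoulli variables with means $q_t/4$, $t\le s$. Since $\sum_{t\le s}q_t=K\le k$,
$$\mathbb E2^{-W}\le2^{-k/4}+e^{-K/8}\le2e^{-K/8}.$$

Run the learner against a mock verifier that is truthful on short problems and rejects everything on long ones. This run is independent of the unrevealed labels. Given the problems, a response that it submits to a long problem is flawless with probability at most that problem's $2^{-W}$.

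The real and mock runs agree unless such a flawless response is submitted. Bounding the largest value of $2^{-W}$ by the sum over long problems, they differ with probability at most $2QNe^{-K/8}$. The output of the mock run is flawless on a test problem with probability at most $2e^{-K/8}$. Altogether,
$$\mathbb E[1-\mathrm{Fail}_T(\hat\pi)]\le\frac1{10}+2(QN+1)e^{-K/8}\le\frac15.$$

*Proof of (c).* Let $z_0,z_1,\dots$ be i.i.d. Bernoulli variables with mean $2/T$. Step $t$ is exceptional if $z_{t-1}=1$ or $z_t=1$. This process is stationary, so Assumption 5.3 holds. Use the two rules and the verifier from (a).

A problem of length $\ell$ can have $j=1$ only if $z_0=1$ or $z_\ell=1$, which has probability at most $4/T$. If $N\le T/8$, then with probability at least $1/2$ no training problem has $j=1$. A test problem has an exceptional step with probability at least $1-e^{-2}$. The argument of (a) now applies. □

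#### A.3.7 The Proof of Corollary 6.1

*Proof.* Put $u=1/(1024VT)$. Run Voting A-TIC with a uniform prior on a largest subset with pairwise distances greater than $u$. By maximality, some rule $h$ in this subset is within distance $u$ of $h^*$. The mean training length is $T/Z_T$, so $\mathrm{mis}(h)\le uT/Z_T$. Theorem 5.3 with $C=\gamma=\beta=1$ bounds the expected failure of a uniformly chosen iterate by
$$\frac{64VZ_T\log M(u)}N+128VuT\le\frac18+\frac18.$$

For the lower bound, draw $h^*$ uniformly from a set of $M(2/T)$ rules with pairwise distances greater than $2/T$. By Markov's inequality, $\mathrm{Fail}_T(\hat\pi)\le1/2$ with probability at least $1/2$. On that event $\mu(\hat\pi\ne h^*)\le1/T$.

The problems and the learner's randomness are independent of $h^*$. Given them, $N$ binary answers allow at most $2^N$ outputs, and each output is within distance $1/T$ of at most one rule in the set. Hence $2^N/M(2/T)\ge1/2$. □
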